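# GARCH thresholds for jump-diffusion models: one jump keeps the Gaussian fit out of the Nelson regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

A GARCH(1,1) filter can recover the volatility from $n$ high-frequency observations when its memory $1/(1-\beta)$ is much larger than 1 and much smaller than $n$. This fact has been used to justify thresholds for jump detection based on a *fitted* filter. We study the Gaussian quasi-likelihood fit on a fixed time span, with zero mean, $\alpha+\beta\le1$, and the sample second moment as initial value. The data come from an Itô semimartingale with bounded coefficients, volatility bounded away from zero, and jumps of any activity. On continuous paths the fitted filter is consistent. On paths with at least one jump it is inconsistent, and its memory is either bounded or at least of order $n$. Bounded memory has positive limiting probability given the path. For a Brownian motion with one small jump, this probability is close to one. A single refit, after thresholding with a slowly diverging multiplier, restores consistency.

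## 1 Introduction

This paper concerns the auxiliary GARCH model which is used to tune threshold estimators. A state variable follows

$$dX_t=\mu_t\,dt+\sigma_t\,dW_t+dJ_t,\qquad t\in[0,1],$$

where $W$ is a Brownian motion and $J$ is a jump process, and it is observed at the times $i/n$. Mancini and Renò (2006) classify an increment as a jump when its square exceeds nine times a GARCH(1,1) conditional variance. They motivate this choice by the filtering theory of Nelson (1992) and Nelson and Foster (1994). In a footnote they observe that jumps may distort the GARCH estimates, and suggest refitting once the detected jumps have been removed.

In filtering theory the parameters are chosen by the statistician, so that the memory $\tau=1/(1-\beta)$ satisfies $\tau\to\infty$ and $\tau/n\to0$. We call this the *Nelson regime*. For diffusive volatility the optimal memory is of order $\sqrt n$. In applications the parameters are estimated, from data which still contain the jumps. We ask whether the estimates then reach the Nelson regime at all.

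Our main result is that they do not. We consider Gaussian quasi-maximum likelihood with zero mean and $\alpha+\beta\le1$, starting the recursion at the sample second moment. We assume bounded coefficients and a volatility bounded away from zero. If the path has at least one jump, however small, the fitted memory is either bounded or at least of order $n$. The fit selects between these alternatives by minimizing an explicit random criterion, which involves the Brownian increments immediately before the jumps. In both cases the fitted filter is inconsistent.

Some bias is to be expected, since jumps add to the variance. A bias, however, could be absorbed by the intercept without leaving the Nelson regime. The mechanism is a different one, and informally it is the following. A filter with memory $\tau$ has sampling noise of order $\tau^{-1/2}$. Averaged over the sample, this noise costs $1/\tau$ in the criterion. A jump carries a fixed share of the criterion and is exposed to the noise at one instant only. If the noise has the favorable sign at that instant, the gain is of order $\tau^{-1/2}$, which exceeds the cost. Almost surely this happens for some finite $\tau$.

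The closest earlier result we know is that of Jensen and Lange (2009). They prove that, for certain continuous-time stochastic volatility models, the estimates approach the boundary $\alpha+\beta=1$, as the deterministic sequences of filtering theory do. Our statement for continuous paths is a variant of theirs and serves as a benchmark. The sensitivity of Gaussian GARCH estimates to outliers is known, see Sakata and White (1998) and Carnero et al. (2007), and Eguchi and Masuda (2025) treat the analogous fragility in parametric diffusion models. To our knowledge, neither the infill limit of the GARCH fit with jumps nor the gap in its memory has been obtained before.

Some ingredients come from elsewhere. Gaussian variables attached to the jump times are familiar from limit theorems for power and bipower variations (Vetter, 2010; Jacod and Protter, 2012). Our limit with memory of order $n$ is a recursion of COGARCH type (Klüppelberg et al., 2004; Kallsen and Vesenmayer, 2009). Iterated thresholds based on kernel filters appear in Corsi et al. (2010) and Figueroa-López et al. (2018).

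Section 2 describes the model and the estimator. Section 3 contains the limit theory and the main result. Section 4 draws the consequences for thresholds and justifies the refit. Section 5 concludes. All proofs are in Appendix A.

## 2 Model setup

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$ satisfy the usual conditions. It carries an $(\mathcal F_t)$-Brownian motion $W$ and an $(\mathcal F_t)$-Poisson random measure $\mathfrak p$ on $[0,1]\times E$, with $\sigma$-finite intensity $dt\,\lambda(dz)$. The two are then independent. With $\tilde{\mathfrak p}$ the compensated measure, let

$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_E\varphi(s,z)\,\tilde{\mathfrak p}(ds,dz).\tag{2.1}$$

The next assumption is in force in every statement.

**Assumption 2.1** *The process $\mu$ is progressively measurable and bounded. The process $\sigma$ is adapted and càdlàg, with $0<\underline\sigma\le\sigma_t\le\bar\sigma$. The function $\varphi$ is predictable and $|\varphi(s,z)|\le\Gamma(z)$, where $\Gamma$ is deterministic and $\int\Gamma^2d\lambda<\infty$.*

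Level-dependent coefficients are allowed. So are all square-integrable Lévy jump processes, whatever their Blumenthal-Getoor index, and compound Poisson jumps with bounded level-dependent intensity and square-integrable sizes.

We use the following notation:

- $t_i=i/n$, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, $y_i=n(\Delta_iX)^2$ and $\bar y=\frac1n\sum_{i=1}^ny_i$.
- $(T_j)$ lists the times of the atoms of $\mathfrak p$, in an order depending only on $\mathfrak p$, and $q_j=(X_{T_j}-X_{T_j-})^2$.
- $c_t=\sigma_t^2$, and $[X]_t=\int_0^tc_s\,ds+\sum_{T_j\le t}q_j$.
- $\Omega_J=\{\sum_jq_j>0\}$ is the event that $X$ jumps.

We multiply the GARCH conditional variance by $n$, so that the filter is

$$v_1=\bar y,\qquad v_{i+1}=\omega+\alpha y_i+\beta v_i.\tag{2.2}$$

The parameter $\theta=(\omega,\alpha,\beta)$ ranges over $\Theta=\{\omega,\alpha,\beta\ge0,\ \alpha+\beta\le1\}$. The Gaussian criterion is

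$$Q_n(\theta)=\frac1n\sum_{i=1}^n\Big(\log v_i+\frac{y_i}{v_i}\Big),\tag{2.3}$$

with $Q_n=+\infty$ if some $v_i$ is zero.

**Definition 2.2** *A quasi-maximum likelihood estimator is a measurable sequence $\hat\theta_n\in\Theta$ with $Q_n(\hat\theta_n)-\inf_\Theta Q_n\to_P0$. We denote its filter by $\hat v_i$, and measure the filtering error by*

$$D_n=\frac1n\sum_{i=1}^n\big(|\hat v_i-c_{t_{i-1}}|\wedge1\big).$$

This loss ignores what happens on a vanishing fraction of the sample, such as the instants just after a jump. It is convenient to use the coordinates

$$\tau=\frac1{1-\beta},\qquad b=n(1-\beta),\qquad\gamma=\frac{\alpha}{1-\beta}\in[0,1],\qquad w=\omega\sum_{k=0}^{n-1}\beta^k,$$

with $\tau=\infty$ and $\gamma=0$ when $\beta=1$. Their fitted values carry a hat.

## 3 The fitted filter: infill asymptotics

### 3.1 The limit criterion

Let $u=(u_k)_{k\ge0}$ be independent standard Normal variables, write $E_u$ for integration over $u$ alone, and set

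$$A_\beta(u)=(1-\beta)\sum_{k\ge1}\beta^{k-1}u_k^2,\qquad0\le\beta<1.$$

A limit $\xi$ of $(w,\gamma,\beta,b)$ in $[0,\infty)\times[0,1]^2\times[0,\infty]$ is of one of three types. To each type we attach a limit filter $V_t=V_t(\xi,u)$.

- *Fast*, if $\beta<1$ and $b=\infty$. Then $V_t=w+\gamma c_{t-}A_\beta(u)$.
- *Nelson*, if $\beta=1$ and $b=\infty$. Then $V_t=w+\gamma c_{t-}$.
- *Slow*, if $\beta=1$ and $b<\infty$. Then

$$V_t=e^{-bt}[X]_1+w\,\frac{1-e^{-bt}}{1-e^{-b}}+\gamma b\int_{(0,t)}e^{-b(t-s)}\,d[X]_s,$$

where the fraction is read as $t$ when $b=0$.

On an extension of the probability space, let $u^1,u^2,\dots$ be independent copies of $u$, independent of $\mathcal F$. The variable $u^j_k$ stands for the $k$-th normalized Brownian increment before $T_j$. Define

$$Q(\xi)=\int_0^1E_u\Big[\log V_t(\xi,u)+\frac{c_t}{V_t(\xi,u)}\Big]dt+\sum_j\frac{q_j}{V_{T_j}(\xi,u^j)},\tag{3.1}$$

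with $Q=+\infty$ if $V\equiv0$. The noise of the filter is averaged out in the integral, but not in the sum. We denote by $Q_{\rm fast}$, $Q_{\rm Nel}$ and $Q_{\rm slow}$ the infima of $Q$ over the three types. Only the first depends on the $u^j$.

**Theorem 3.1** *Every subsequence has a further subsequence along which $(\hat w_n,\hat\gamma_n,\hat\beta_n,\hat b_n)$ converges stably in law to a limit $\hat\xi$ which almost surely minimizes $Q$.*

*Jointly, the empirical distribution of $(X_{t_{i-1}},c_{t_{i-1}},\hat v_i,y_i)_{i\le n}$ converges to the distribution of $(X_t,c_t,V_t(\hat\xi,u),c_tu_0^2)$. In the latter, the path and $\hat\xi$ are held fixed, and $t$ is uniform on $[0,1]$ and independent of $u$.*

When the path is continuous, the minimizer is the expected one.

**Proposition 3.2** *On $\Omega_J^c$ we have $D_n\to_P0$. On the part of $\Omega_J^c$ where $t\mapsto c_t$ is not almost everywhere constant, we also have, in probability,*

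$$\hat\tau_n\to\infty,\qquad\hat\tau_n/n\to0,\qquad\hat\gamma_n\to1,\qquad\hat w_n\to0.$$

### 3.2 The effect of jumps

We can now state the main result.

**Theorem 3.3** *Under Assumption 2.1, every estimator as in Definition 2.2 has the following properties.*

1. *With a jump, the memory avoids the Nelson regime:*
$$\lim_{m\to\infty}\limsup_{n\to\infty}P\big(\Omega_J\cap\{m\le\hat\tau_n\le n/m\}\big)=0.$$

2. *With a jump, the filter is inconsistent:*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}P\big(\Omega_J\cap\{D_n\le\varepsilon\}\big)=0.$$

3. *Almost surely on $\Omega_J$ we have $Q_{\rm fast}\ne Q_{\rm slow}$. If $Q_{\rm fast}<Q_{\rm slow}$, all minimizers of $Q$ are fast, have $\gamma>0$, and share the same value $\beta^*<1$ of $\beta$. Otherwise they are all slow, and we set $\beta^*=1$. On $\Omega_J$, the whole sequence $\hat\beta_n$ converges stably in law to $\beta^*$.*

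4. *Almost surely on $\Omega_J$ we have $P(\beta^*<1\mid\mathcal F)>0$.*

In particular, if $P(\Omega_J)>0$ then $\hat\alpha_n=\hat\gamma_n(1-\hat\beta_n)$ does not tend to zero in probability. Among paths with nonconstant volatility, the fit reaches the Nelson regime exactly on the continuous ones.

**Remark 3.4** *The failure is caused by the fitting. Take $\omega=0$, $\alpha=1-\beta$, and any deterministic memory with $\tau\to\infty$ and $\tau/n\to0$. By Lemma A.3, the error of this filter tends to zero on $\Omega_J$ as well.*

Both alternatives of Theorem 3.3 occur already when the increments are independent and identically distributed.

**Proposition 3.5** *Let $X=W+\zeta N$, where $N$ is a Poisson process with unit rate and $\zeta\ne0$. The limit*

$$\pi(\zeta)=\lim_{n\to\infty}P(\hat\tau_n\le\sqrt n\mid N_1=1)$$

*exists and equals $P(\beta^*<1\mid N_1=1)$. Moreover $\pi(\zeta)\to1$ as $\zeta\to0$, and $\pi(\zeta)\to0$ as $|\zeta|\to\infty$.*

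Thus one small jump produces, with probability close to one, a spurious ARCH coefficient which does not vanish as the sampling frequency grows.

## 4 Threshold estimation with the fitted filter

We say that the $i$-th increment is *flagged* with multiplier $\kappa$ if $y_i>\kappa\hat v_i$. The choice of Mancini and Renò (2006) is $\kappa=9$. For a bounded Lipschitz function $K$, let

$$R_n(\kappa)=\sum_{i=1}^nK(X_{t_{i-1}})(\Delta_iX)^2I_{\{y_i\le\kappa\hat v_i\}}.$$

This is the numerator of their kernel estimator at a fixed bandwidth. For $K\equiv1$ it is the truncated realized variance. Let $H_d$ be the $\chi^2_d$ distribution function.

**Proposition 4.1** *Fix $\kappa>0$. Along a subsequence as in Theorem 3.1, with $V_t=V_t(\hat\xi,u)$, we have stably in law*

$$R_n(\kappa)\to\int_0^1K(X_t)\,c_t\,E_u\big[H_3(\kappa V_t/c_t)\big]\,dt,$$

*and the proportion of flagged increments converges to $\int_0^1E_u[1-H_1(\kappa V_t/c_t)]\,dt$.*

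On continuous paths $V_t=c_t$ almost everywhere. For $\kappa=9$, the threshold then retains about 97.1% of the variance and flags about 0.27% of the increments. On paths with jumps these known constants are replaced by functionals of $\hat\xi$. A diverging multiplier removes this dependence, and one refit then repairs the filter.

**Theorem 4.2** *Let $\kappa_n\to\infty$ and $\kappa_n/n\to0$. Set $y_i'=\bar y$ if the $i$-th increment is flagged with multiplier $\kappa_n$, and $y'_i=y_i$ otherwise.*

1. *The proportion of flagged increments tends to zero in probability, each given jump is flagged with probability tending to one, and $R_n(\kappa_n)\to_P\int_0^1K(X_t)c_t\,dt$.*

2. *For the quasi-maximum likelihood estimator computed from $(y_i')$, Proposition 3.2 holds with $\Omega$ in place of $\Omega_J^c$.*

## 5 Conclusions

In the setting of Section 2, one jump is enough to keep the Gaussian GARCH(1,1) fit out of the Nelson regime. The fitted filter has either bounded memory or a memory at least comparable with the whole sample, and it is inconsistent. It still locates the jumps if the multiplier diverges slowly, and the refitted filter is consistent.

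These results concern a fixed time span and, in Section 4, a fixed bandwidth. They do not cover a diverging span, where the contributions of many jumps are averaged. We have proved that the limit of $\hat\beta_n$ on $\Omega_J$ is unique. For the other coordinates we have only proved that all limit points minimize $Q$.

## A Mathematical appendix

The constant $C$ may change from line to line. We set

$$U_i=\sqrt n\,\Delta_iW,\quad c_{(i)}=c_{t_{i-1}},\quad i_j=\lceil nT_j\rceil,\quad G_i=n\sum_{j:\,i_j=i}q_j,\quad e_i=y_i-c_{(i)}U_i^2-G_i.$$

Arrays are zero at indices $i\le0$. For an array $a$, let $S_i[a]=(1-\beta)\sum_{k\ge1}\beta^{k-1}a_{i-k}$. Solving (2.2) gives

$$v_i=\beta^{i-1}\bar y+w\rho_i+\gamma S_i[y],\qquad\rho_i=\frac{\sum_{0\le k<i-1}\beta^k}{\sum_{0\le k<n}\beta^k}.\tag{A.1}$$

We have $\max\{1-\beta^{i-1},(i-1)/n\}\le\rho_i\le1$. Hence $v_i\ge\bar y\wedge w$ and $\frac1n\sum v_i\le w+2\bar y$.

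**Lemma A.1** *The following hold.*

*(a) $\frac1n\sum|e_i|\to_P0$.*

*(b) $\max_i|\frac1n\sum_{k\le i}y_k-[X]_{t_i}|\to_P0$.*

*(c) There are $\varepsilon_0,p>0$ such that $P(y_i\ge\varepsilon_0\mid\mathcal F_{t_{i-1}})\ge p$ for all large $n$ and all $i$. Moreover $1/y_n=O_P(1)$.*

*Proof.* Given $\eta>0$, choose $E_0$ with $\lambda(E_0)<\infty$ and $\int_{E\setminus E_0}\Gamma^2d\lambda\le\eta^2$. Write

$$\sqrt n\,\Delta_iX=\sigma_{t_{i-1}}U_i+B_i+r_i,$$

where $B_i/\sqrt n$ is the sum of the jumps in $(t_{i-1},t_i]$ with marks in $E_0$. The remainder $r_i/\sqrt n$ consists of a bounded drift, the integral of $\sigma_s-\sigma_{t_{i-1}}$ against $W$, and the compensated jumps with marks outside $E_0$. The Itô isometry and dominated convergence give $\limsup_n\frac1n\sum Er_i^2\le\eta^2$.

Finitely many jumps have marks in $E_0$, so $\frac1n\sum|U_iB_i|\to0$. For large $n$ these jumps lie in distinct intervals. Then $\frac1n\sum B_i^2\le[X]_1$, and $\frac1n\sum|G_i-B_i^2|$ is the sum of the squares of the other jumps, which has mean at most $\eta^2$. Expanding $y_i$, applying Cauchy-Schwarz to the terms containing $r_i$, and letting $\eta\to0$ proves (a).

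Part (b) follows from (a), the convergence of the Riemann sums of $c$, and Doob's inequality for $\frac1n\sum_{k\le i}c_{(k)}(U_k^2-1)$.

For (c), the variable $\sqrt n\int_{t_{i-1}}^{t_i}\sigma\,dW$ has conditional second moment at least $\underline\sigma^2$ and conditional fourth moment at most $C$. By the Paley-Zygmund inequality, its modulus exceeds $\underline\sigma/2$ with conditional probability at least some $2p>0$. For large $n$, the rest of $\sqrt n\Delta_iX$ exceeds $\underline\sigma/4$ in modulus with conditional probability at most $\lambda(E_0)/n+C\eta^2$. This is below $p$ for small $\eta$ and large $n$, so $\varepsilon_0=\underline\sigma^2/16$ works. The same bounds and the existence of $\sigma_{1-}$ give $y_n-c_{(n)}U_n^2\to_P0$, whence the last claim. •

The next lemma replaces the usual compactness assumption on $\Theta$. Let $\Lambda_n(\theta)=\frac1n\sum(\log^-v_i)^2$.

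**Lemma A.2** *The sequences $\inf_\Theta Q_n$, $\hat w_n$ and $\Lambda_n(\hat\theta_n)$ are tight.*

*Proof.* Split $\{2,\dots,n\}$ into blocks by cutting after each index with $y_i\ge\varepsilon_0$. Let $\ell_i$ be the length of the block containing $i$. If $\ell_i>2k$, then either $y_{i-k},\dots,y_{i-1}$ or $y_i,\dots,y_{i+k-1}$ are all below $\varepsilon_0$. This has probability at most $2(1-p)^k$, so $\frac1n\sum\ell_i^4=O_P(1)$.

Take $\theta$ with $Q_n(\theta)<\infty$, and put $z_i=y_i/v_i$ and $\bar z=\frac1n\sum z_i$. For $i\ge2$ we have $\omega\le v_i$, hence $v_{i+1}\le(2+z_i)v_i$. If $l$ is the last index of the block of $i$, then

$$\varepsilon_0\wedge y_n\le y_l=z_lv_l\le v_i\prod_{k=i}^l(2+z_k).$$

Taking logarithms, squaring and summing over each block gives

$$\sum_{i\ge2}(\log^-v_i)^2\le2n\log^2(\varepsilon_0\wedge y_n)+2\sum_{k\ge2}\ell_k^2\log^2(2+z_k).$$

Since $\log^4(2+z)\le C(1+z)$, Cauchy-Schwarz yields $\Lambda_n\le C_n(1+\bar z)^{1/2}$, where $C_n=O_P(1)$ does not depend on $\theta$. Therefore

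$$Q_n(\theta)\ge\bar z-\Lambda_n^{1/2}\ge\bar z-C_n^{1/2}(1+\bar z)^{1/4}.$$

The constant filter $\theta=(0,0,1)$ gives $\inf Q_n\le1+\log\bar y$. Hence $\inf Q_n$ is tight, and so are $\bar z$ and $\Lambda_n$ at $\hat\theta_n$. Finally $v_i\ge w/4$ for $i>n/2$, so that $Q_n\ge\frac12\log^+(w/4)-\Lambda_n^{1/2}$. Thus $\hat w_n$ is tight. •

A *test pair* consists of a Lipschitz function $f(x,c,v,y)$ on $\mathbb R\times\mathbb R_+^3$ with $|f|\le C(1+\sqrt v)$, and a bounded Lipschitz function $g$ on $\mathbb R_+$. We associate with it

$$\Psi_n(\theta)=\frac1n\sum_i\big[f(X_{t_{i-1}},c_{(i)},v_i,y_i)+y_ig(v_i)\big],$$

$$\Psi(\xi)=\int_0^1E_u\big[f(X_t,c_t,V_t,c_tu_0^2)+c_tg(V_t)\big]dt+\sum_jq_j\,g\big(V_{T_j}(\xi,u^j)\big).$$

**Lemma A.3** *Fix $M,m\ge2$ and restrict to $w\le M$.*

*(F) On $\{\tau\le m\}$, as a continuous function of $(w,\gamma,\beta)$, $\Psi_n$ converges stably in law to $\Psi(w,\gamma,\beta,\infty)$ in the uniform norm. This holds jointly over test pairs and values of $M,m$, with the same $u^j$.*

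*(S) $\sup_{b\le m}|\Psi_n(\theta)-\Psi(w,\gamma,1,b)|\to_P0$.*

*(N) Let $\mathcal E_n(m)=\sup_{m\le\tau\le n/m}|\Psi_n(\theta)-\Psi(w,\gamma,1,\infty)|$. Then $\mathcal E_n(m_n)\to_P0$ for every $m_n\to\infty$. Equivalently, $\lim_m\limsup_nP(\mathcal E_n(m)>\eta)=0$ for all $\eta>0$.*

*Proof.* *First step: a replacement rule.* Call an array $a$ *negligible* if $\frac1n\sum E(|a_i|\wedge1)\to0$. The array $e$ is negligible by Lemma A.1. So is $G$, because $\frac1n\sum(G_i\wedge1)\le\sum_j(q_j\wedge\frac1n)\to0$.

We have $E[c_{(i)}U_i^2+G_i\mid\mathcal F_{t_{i-1}}]\le C$. With Lemma A.1(a), this shows that

$$\frac1n\sum y_i(|a_i|\wedge1)\to_P0\quad\text{if $a$ is negligible and each $a_i$ is $\mathcal F_{t_{i-1}}$-measurable.}\tag{A.2}$$

Suppose that, on some set of parameters, $\bar v_i(\theta)\ge0$ satisfies $\sup_\theta\frac1n\sum\bar v_i=O_P(1)$ and $\sup_\theta|v_i-\bar v_i|\le(1+\bar y)a_i$, with $a$ as in (A.2). Then, uniformly on that set,

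$$\Psi_n=\frac1n\sum_i\big[f(X_{t_{i-1}},c_{(i)},\bar v_i,c_{(i)}U_i^2)+c_{(i)}U_i^2g(\bar v_i)\big]+\sum_jq_jg(\bar v_{i_j})+o_P(1).\tag{A.3}$$

For $g$ this follows from (A.2) and Lemma A.1(a). The change in $f$ is at most

$$C\big(1+\sqrt{v_i}+\sqrt{\bar v_i}\big)\big((|v_i-\bar v_i|+|e_i|+G_i)\wedge1\big),$$

whose average tends to zero by Cauchy-Schwarz.

*Second step: the approximating filters.* By (A.1),

$$|v_i-w-\gamma S_i[y]|\le(\bar y+M)\beta^{i-1},$$

and $\sup_\theta\beta^{i-1}$ is negligible in cases (F) and (N).

In case (F), take $\bar v_i=w+\gamma c_{(i)}S_i[U^2]$. The remaining error is at most

$$\sum_{k\ge1}(1-1/m)^{k-1}|y_{i-k}-c_{(i)}U_{i-k}^2|,$$

which is $\mathcal F_{t_{i-1}}$-measurable. Each term is negligible, since $e$ and $G$ are negligible and $c$ is càdlàg. The average over $i$ of the terms with $k>L$ is at most $(1-1/m)^LO_P(1)$. Hence the sum is negligible.

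In case (N), take $\bar v_i=w+\gamma c_{(i)}$. Let $\bar y_{i,k}=\frac1k\sum_{l=1}^ky_{i-l}$ and $y_i^*=\sup_k\bar y_{i,k}$. The one-sided Hardy-Littlewood inequality, valid for any nonnegative array, reads

$$\tfrac1n\#\{i:y_i^*>s\}\le\bar y/s.\tag{A.4}$$

Moreover $S_i[y]=\sum_k\pi_k\bar y_{i,k}$, where $\pi_k=k(1-\beta)^2\beta^{k-1}$. These weights form a probability distribution with mean at most $2\tau$, and $\sum_{k\le L}\pi_k\le L^2/\tau^2$. If $m_n\le\tau\le n/m_n$, their mass outside $I_n=[\sqrt{m_n},n/\sqrt{m_n}]$ is therefore at most $3/\sqrt{m_n}$. Thus

$$\sup_\theta|S_i[y]-c_{(i)}|\le\sup_{k\in I_n}|\bar y_{i,k}-c_{(i)}|+\frac{3(y_i^*+\bar\sigma^2)}{\sqrt{m_n}}.$$

The right side is $\mathcal F_{t_{i-1}}$-measurable, and its last term is negligible by (A.4). For the first term write

$$y_i=n\Delta_i[X]+c_{(i)}(U_i^2-1)+e_i',\qquad\tfrac1n\sum|e_i'|\to_P0,$$

and consider the backward averages of the three parts.

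- The supremum of those of $|e'|$ is negligible, by (A.4) applied to $|e'|$.
- The average of $k$ martingale differences $c_{(l)}(U_l^2-1)$ has fourth moment at most $C/k^2$ by Burkholder's inequality, and $\sum_{k\in I_n}k^{-2}\to0$.
- At almost every $t$, the function $c$ is continuous and $[X]$ has derivative $c_t$. At such a $t$, with $i=\lceil nt\rceil$, the average $\frac nk([X]_{t_{i-1}}-[X]_{t_{i-1-k}})$ tends to $c_t$ uniformly in $k\le n/\sqrt{m_n}$. Also $c_{(i)}\to c_t$, and dominated convergence applies.

Hence the error is negligible in case (N) too.

In case (S), take $\bar v_i=V_{t_{i-1}+}$, the right limit of the slow filter. Uniformly in $b\le m$ and $k\le n$ we have $\beta^k=e^{-bk/n}+O(1/n)$. Lemma A.1(b) and summation by parts then give $\sup_\theta\max_i|v_i-\bar v_i|\to_P0$, and (A.3) follows directly.

*Third step: the limit of (A.3).* The first sum, and each term of the second, are Lipschitz in the parameters of $\bar v$ with $O_P(1)$ constants. The tails of the second sum are uniformly small. It therefore suffices to consider finitely many parameter values and finitely many jumps. In case (F) we may also cut $S_i[U^2]$ at a large fixed lag $L$.

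Approximate the càdlàg processes $X$, $c$ and, in case (S), $V_{\cdot+}$ by step functions on a fixed grid. On each step, apply the law of large numbers to the stationary, finitely dependent sequence $(U_i,\dots,U_{i-L})$. Refining the grid shows that the first sum in (A.3) converges in probability to the integral in $\Psi$.

For the second sum, $t_{i_j-1}$ tends to $T_j$ strictly from the left. Hence $c_{(i_j)}\to c_{T_j-}$ and, in case (S), $\bar v_{i_j}\to V_{T_j}$. It remains to check that $(U_{i_j-k})_{j,k\ge1}$ converges stably to $(u_k^j)_{j,k\ge1}$.

Given $\mathfrak p$, any finitely many of these variables are, for large $n$, independent standard Normal variables. They are jointly Gaussian with $W$, and their covariances with each $W_t$ are at most $n^{-1/2}$. This gives stable convergence with respect to $\sigma(W,\mathfrak p)$. Since the variables are measurable for this $\sigma$-field, conditioning extends the convergence to $\mathcal F$. •

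**Proof of Theorem 3.1.** *Limit points minimize $Q$.*

Fix a countable family of test pairs. Let it contain $(f,0)$ for a convergence-determining class of bounded Lipschitz functions $f$. For each rational $\epsilon>0$, let it also contain

$$\Big(\log(v+\epsilon),\frac1{v+\epsilon}\Big)\qquad\text{and}\qquad\Big(\log(v\vee\epsilon),\frac1{v\vee\epsilon}\Big).\tag{A.5}$$

*First step: extraction.* Consider $(\hat w_n,\hat\gamma_n,\hat\beta_n,\hat b_n)$, $Q_n(\hat\theta_n)$, $\Lambda_n(\hat\theta_n)$, the values $\Psi_n(\hat\theta_n)$, and the random functions and errors of Lemma A.3 for integer $M,m$. These countably many sequences are tight. They thus converge jointly and stably along a subsequence. To see this, apply Prokhorov's theorem to them together with one real variable generating the countably generated $\sigma$-field of all the variables involved. Denote the first three limits by $\hat\xi$, $\hat Q$ and $\Lambda$.

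We claim that $\Psi_n(\hat\theta_n)$ converges jointly to $\Psi(\hat\xi)$. By Skorokhod's representation we can argue with almost sure convergence. If $\hat\xi$ is fast or slow, $\hat\theta_n$ eventually stays in one of the sets in (F) or (S), and the claim follows from uniform convergence. If $\hat\xi$ is of Nelson type, then for each $m$ we eventually have $m\le\hat\tau_n\le n/m$. The limits of $\mathcal E_n(m)$ decrease to zero as $m\to\infty$, and the claim follows again. This proves the statement on empirical distributions.

*Second step: $\hat Q\le\inf Q$.* Take a deterministic $\xi$ with $w>0$ and with rational finite coordinates. Let $\theta_n$ have the same $w$ and $\gamma$. Let it have the same $\beta$ if $\xi$ is fast, the same $b$ if $\xi$ is slow, and $\tau=\sqrt n$ otherwise.

Choose $\epsilon<w\wedge\underline\sigma^2$ and use the second pair in (A.5). Since $v_i\ge\bar y\wedge w$, we have $Q_n(\theta_n)=\Psi_n(\theta_n)$ with probability tending to one, and likewise $\Psi(\xi)=Q(\xi)$. Lemma A.3 gives $\hat Q\le Q(\xi)$.

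Within each type $Q$ is continuous on $\{w>0\}$, and by monotone convergence its finite values at $w=0$ are limits as $w\downarrow0$. Hence $\hat Q\le\inf Q$.

*Third step: $\hat Q\ge Q(\hat\xi)$.* Let $Q_n^\epsilon$ and $Q^\epsilon$ be the functionals of the first pair in (A.5), with $\epsilon\le1/4$. Distinguishing $v_i\ge\sqrt\epsilon$ from $v_i<\sqrt\epsilon$, we get

$$Q_n^\epsilon-Q_n\le\frac1n\sum\log\Big(1+\frac\epsilon{v_i}\Big)\le\sqrt\epsilon+\frac{2\Lambda_n}{|\log\epsilon|}.$$

Therefore $\hat Q\ge Q^\epsilon(\hat\xi)-\sqrt\epsilon-2\Lambda/|\log\epsilon|$. Since $\log v+c/v\ge1+\log c$, Fatou's lemma applies as $\epsilon\to0$ and gives $\hat Q\ge Q(\hat\xi)$. •

From now on let $Q_0=\int_0^1(1+\log c_t)\,dt$. By Theorem 3.1, the limit points of $D_n$ have the form

$$D=\int_0^1E_u\big(|V_t(\hat\xi,u)-c_t|\wedge1\big)\,dt.$$

**Proof of Proposition 3.2.** *Continuous paths.*

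Without jumps we have $Q\ge Q_0$, with equality if and only if $V_t=c_t$ for almost all $(t,u)$. Equality holds at $(0,1,1,\infty)$, hence at $\hat\xi$. Thus $D=0$.

Suppose that $c$ is not almost everywhere constant. A fast filter cannot equal $c$, since it either depends on $u$ or is constant. If a slow filter equals $c$, it solves $V'=\text{const}-b(1-\gamma)V$ and is monotone. Then $V_0=[X]_1=\int_0^1V_t\,dt$ forces it to be constant, a contradiction. So $\hat\xi$ is of Nelson type, and $w+\gamma c=c$ gives $(w,\gamma)=(0,1)$. •

In the next lemma we fix a path in $\Omega_J$. Probabilities refer to the $u^j$ only, and constants may depend on the path.

By the strong law and Abel summation, almost surely $A_\beta$ is continuous on $[0,1)$ and tends to 1 as $\beta\to1$. By Fatou's lemma, $Q$ is then lower semicontinuous on the union of the fast and Nelson types. Since $Q\ge\log w$ there, the infimum $Q_{\rm Nel}$ is attained, and $Q_{\rm fast}$ is attained whenever $Q_{\rm fast}<Q_{\rm Nel}$.

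**Lemma A.4** *On $\Omega_J$, almost surely,*

$$\text{(a)}\quad Q_{\rm slow}<1+\log[X]_1,\qquad\qquad\text{(b)}\quad Q_{\rm fast}\wedge Q_{\rm slow}<Q_{\rm Nel}.$$

*Proof.* Note that $1+\log[X]_1$ is the minimum of $Q$ over constant filters.

(a) For $b>0$ and $a>-1$, the function $V_t=[X]_1(1+a(1-e^{-bt}))$ is a slow filter with $\gamma=0$. At $a=0$ its criterion equals $1+\log[X]_1$, and its derivative in $a$ is

$$\int_0^1e^{-bt}\Big(\frac{d[X]_t}{[X]_1}-dt\Big).$$

The measure in brackets has an atom, so its Laplace transform is nonzero for some $b>0$. A small $a$ of the appropriate sign proves (a).

(b) Let $(w^*,\gamma^*)$ attain $Q_{\rm Nel}$. If $\gamma^*=0$, part (a) suffices. Suppose $\gamma^*>0$, put $V^*_t=w^*+\gamma^*c_{t-}$, and consider the fast filter

$$V_t=V_t^*+d_t,\qquad d_t=\gamma^*c_{t-}(A_\beta-1),$$

with $\tau=4^l$, $l\ge2$. Jensen's inequality gives $E_u\log V_t\le\log V_t^*$. Also

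$$\frac1{V_t}=\frac1{V_t^*}-\frac{d_t}{(V_t^*)^2}+\frac{d_t^2}{(V^*_t)^2V_t},\qquad0\le\frac{d_t^2}{(V^*_t)^2V_t}\le C\,\frac{(A_\beta-1)^2}{A_\beta}.$$

We have $E(A_\beta-1)^4\le C/\tau^2$. Moreover $A_\beta\ge(e\tau)^{-1}\sum_{k=1}^{\tau}u_k^2$, so $EA_\beta^{-2}\le C$. By Cauchy-Schwarz, $E[(A_\beta-1)^2/A_\beta]\le C/\tau$.

The term linear in $d_t$ vanishes under $E_u$ in the integral of (3.1), but it remains in the sum. We obtain

$$Q(w^*,\gamma^*,\beta,\infty)\le Q_{\rm Nel}-\tau^{-1/2}Z_\tau+r_\tau,\qquad r_\tau\ge0,\quad Er_\tau\le C/\tau,\tag{A.6}$$

where

$$Z_\tau=\tau^{-1/2}\sum_{k\ge1}\beta^{k-1}Y_k,\qquad Y_k=\sum_jp_j\big((u^j_k)^2-1\big),\qquad p_j=\frac{\gamma^*q_jc_{T_j-}}{(V^*_{T_j})^2}.$$

The $Y_k$ are independent, identically distributed and centered, with variance $2\sum p_j^2\in(0,\infty)$. By Lindeberg's theorem, $Z_\tau$ has a nondegenerate Normal limit. Hence for each $s$ the event $\{\limsup_lZ_{4^l}\ge s\}$ has positive probability. It is a tail event of $(Y_k)$, because the weight of each fixed $Y_k$ tends to zero. Kolmogorov's zero-one law gives

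$$\limsup_{l\to\infty}Z_{4^l}=+\infty\quad\text{almost surely.}\tag{A.7}$$

On the other hand $\sum_l2^lEr_{4^l}<\infty$, so $2^lr_{4^l}\to0$ almost surely. Thus the right side of (A.6) is below $Q_{\rm Nel}$ for some $l$. •

**Proof of Theorem 3.3.** *Paths with jumps.*

*Part 1.* Suppose the claim fails. Then there are $\eta>0$, a subsequence and $m_n\to\infty$ with $P(\Omega_J\cap\{m_n\le\hat\tau_n\le n/m_n\})\ge\eta$. Extract a limit $\hat\xi$ by Theorem 3.1, and apply the portmanteau theorem to the closed sets $\{\beta\ge1-1/m,\ b\ge m\}$. It follows that, with probability at least $\eta$, the path is in $\Omega_J$ and $\hat\xi$ is of Nelson type. This contradicts Lemma A.4(b).

*Part 3.* Fix a path in $\Omega_J$ and an index $j$ with $q_j>0$. Regard $Q_{\rm fast}$ as a function of $s_1=(u_1^j)^2$ and $s_2=(u_2^j)^2$, with all other variables fixed. It is finite and nonincreasing in each of them. Both partial derivatives therefore exist almost surely.

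On $\{Q_{\rm fast}\le Q_{\rm slow}\}$, Lemma A.4(b) shows that $Q_{\rm fast}$ is attained, and Lemma A.4(a) shows that each fast minimizer $\xi$ has $\gamma>0$. The function $Q(\xi)-Q_{\rm fast}$ of $(s_1,s_2)$ is nonnegative and vanishes at the point considered. Consequently

$$\frac{\partial Q_{\rm fast}}{\partial s_k}=-\frac{q_j\,\gamma\,c_{T_j-}(1-\beta)\beta^{k-1}}{V_{T_j}(\xi,u^j)^2},\qquad k=1,2.$$

The first derivative is strictly negative, and $\beta$ is the ratio of the second to the first. So $\beta$ is the same for all fast minimizers.

A point of a level set at which a function of one variable has nonzero derivative is isolated in that level set. There are thus at most countably many such points. Since $Q_{\rm slow}$ does not depend on $s_1$, the event $\{Q_{\rm fast}=Q_{\rm slow}\}$ is null.

Together with Lemma A.4(b), this gives the description of the minimizers. By Theorem 3.1, every stable limit point of $\hat\beta_n$ equals $\beta^*$ on $\Omega_J$, so the whole sequence converges there.

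*Part 2.* As in Part 1, it suffices to show that every limit point $D$ is positive on $\Omega_J$. If $\hat\xi$ is fast, this holds because $\gamma>0$ and $A_\beta$ is not constant. If $\hat\xi$ is slow and $D=0$, left continuity gives $V_t=c_{t-}$ on $(0,1]$. Then $Q(\hat\xi)=Q(0,1,1,\infty)\ge Q_{\rm Nel}$, contrary to Lemma A.4(b).

*Part 4.* On $\Omega_J$ the sum in (3.1) is strictly positive at $\hat\xi$. Hence $Q_{\rm slow}\ge Q(\hat\xi)>Q_0$ almost surely. Fix such a path and put $\eta=(Q_{\rm slow}-Q_0)/3$.

Take $\gamma=1$, then $w>0$ small, then $\beta<1$ close to 1, so that the integral in (3.1) is below $Q_0+\eta$. Choose $j_0$ with $\sum_{j>j_0}q_j/w<\eta$. The terms with $j\le j_0$ add up to less than $\eta$ whenever $|u_1^1|,\dots,|u_1^{j_0}|$ are large enough. This event has positive probability, and on it $Q_{\rm fast}<Q_{\rm slow}$. •

**Proof of Proposition 3.5.** *Brownian motion with one jump.*

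By Theorem 3.3, $\pi(\zeta)=P(Q_{\rm fast}<Q_{\rm slow}\mid N_1=1)$. Let $T\in(0,1)$ be the jump time, $q=\zeta^2$, and $\phi(v)=\log v+1/v-1$. Then

$$Q=1+\int_0^1E_u\phi(V_t)\,dt+\frac q{V_T},\qquad\phi(v)\ge C^{-1}(|v-1|\wedge1)^2.$$

By dominated convergence, it suffices to compare the two infima for almost every fixed $(T,u^1)$.

*Small jump.* On $[0,T]$ a slow filter starts at $1+q$, and $V_t-V_0$ is a multiple of $1-e^{-bt}$, or of $t$ if $b=0$. Put $d=(V_T-1-q)^+\wedge1$. Then $1/V_T\ge1-q-d$. If $d>0$, concavity gives $V_t-1\ge d/2$ on $[T/2,T]$. Hence

$$Q_{\rm slow}\ge\inf_{d\ge0}\big\{1+C^{-1}Td^2+q(1-q-d)\big\}\ge1+q-Cq^2/T.$$

Now fix $\beta<1$. Let $s^2=\operatorname{Var}A_\beta$ and $z=(A_\beta(u^1)-1)/s$, and suppose $z>0$. For small $q$ take $\gamma=qz/s$ and $w=1-\gamma$. A Taylor expansion, justified by $\phi(v)\le C(v-1)^2$ for $v\ge1/2$, gives

$$Q_{\rm fast}\le1+\tfrac12\gamma^2s^2+q-q\gamma sz+o(q^2)=1+q-\tfrac12z^2q^2+o(q^2).$$

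The argument for (A.7) shows that almost surely $z$ can be made arbitrarily large by the choice of $\beta$. Thus $Q_{\rm fast}<Q_{\rm slow}$ for all small $q$.

*Large jump.* Let $A^*=\sup_\beta A_\beta(u^1)$, which is finite. Every fast filter satisfies

$$Q\ge\max(1,\log w)+\frac q{w+A^*}.$$

Distinguishing $w\le\sqrt q$ from $w>\sqrt q$ gives $Q_{\rm fast}\ge1+\log q-o(1)$.

The proof of Lemma A.4(a), with the unit mass at $T$ in place of $d[X]/[X]_1$, provides a function $k_t=1+a(1-e^{-bt})$ with $\int_0^1\log k_t\,dt+1/k_T<1$. The slow filter $(1+q)k_t$ has criterion $\log q+\int_0^1\log k_t\,dt+1/k_T+o(1)$. Thus $Q_{\rm slow}<Q_{\rm fast}$ for all large $q$. •

**Proof of Proposition 4.1.** *Fixed multiplier.*

By (A.1), $\hat v_i\le\bar y+\hat w_n+y_i^*$. For any $M_n\to\infty$, the array $I_{\{y_i^*>M_n/2\}}$ is negligible by (A.4). Lemma A.2 and (A.2) then give

$$\frac1n\sum y_iI_{\{\hat v_i>M_n\}}\to_P0.\tag{A.8}$$

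Up to an error which is small in probability, we may therefore multiply the terms of $R_n(\kappa)$ by a continuous, compactly supported cutoff in $\hat v_i$. The resulting function of $(x,v,y)$ is bounded. It is continuous off $\{y=\kappa v\}$, which is a null set for the limit distribution in Theorem 3.1. We apply that theorem, remove the cutoff, and use $E[u_0^2I_{\{u_0^2\le s\}}]=H_3(s)$. The proportion of flagged increments is treated in the same way, without a cutoff. •

**Proof of Theorem 4.2.** *Diverging multiplier and refit.*

*Part 1.* A flagged index has $y_i>\sqrt{\kappa_n}$ or $\hat v_i<1/\sqrt{\kappa_n}$. The proportion of such indices is at most

$$\frac{\bar y}{\sqrt{\kappa_n}}+\frac{4\Lambda_n(\hat\theta_n)}{\log^2\kappa_n}\to_P0.$$

Next, $y_{i_j}/n\to q_j$. Apply (A.8) with $M_n=\sqrt{n/\kappa_n}$. On $\{q_j>0\}$, outside an event of vanishing probability, we get $\kappa_n\hat v_{i_j}\le\sqrt{n\kappa_n}<y_{i_j}$, so that $i_j$ is flagged. Consequently

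$$\frac1n\sum|y_i'-c_{(i)}U_i^2|\le\frac1n\sum|e_i|+\sum_jq_jI_{\{i_j\text{ not flagged}\}}+\frac1n\sum_{i\text{ flagged}}(\bar y+\bar\sigma^2U_i^2)\to_P0.\tag{A.9}$$

Here we used the summability of the $q_j$ for the second term and Cauchy-Schwarz for the third. The limit of $R_n(\kappa_n)$ follows from (A.9) and the law of large numbers.

*Part 2.* We repeat the proof of Theorem 3.1 for $y'$, with $G_i=q_j=0$ and with $\int_0^tc_s\,ds$ in place of $[X]_t$.

Parts (a) and (b) of Lemma A.1 follow from (A.9). Since $y_i'\ge y_i\wedge\bar y$, Lemma A.2 holds with the original blocks and with $\varepsilon_0\wedge y_n\wedge\bar y$ in place of $\varepsilon_0\wedge y_n$.

The array $y'$ is not adapted, but Lemma A.3 used the adaptedness of $y$ only through (A.2). For $y'$, that relation holds for every negligible array, by (A.9) and Cauchy-Schwarz. Hence Theorem 3.1 holds with the criterion without jumps, and the proof of Proposition 3.2 applies on all of $\Omega$. •
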